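\documentclass{article}
\usepackage{fullpage}
\usepackage[english]{babel}
\usepackage{hyperref}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}

\title{Elementary Proofs for Subspace Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A subspace that depends on parameters is often easier to learn when the model may predict a larger subspace. Fanaskov, Trifonov, Rudikov, Muravleva and Oseledets support this observation with two theorems, and we give short, self-contained proofs of both. The first says that a curve of subspaces is approximately contained in a slower curve of larger subspaces. We derive it from uniform continuity alone, and we show that the slower curve can also be chosen without jumps. The second counts the eigenvectors and eigenspaces of an elliptic operator with constant coefficients. We replace the original heuristic argument by direct lattice counting. One asymptotic formula in this theorem has an incorrect constant as printed, and we prove it with the correct one. The three asymptotic bounds of the theorem become inequalities valid for every subspace size and every dimension $D\geq2$.
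\end{abstract}

\section{Introduction}
Many reduced order models project a large system on a small linear subspace. When the system depends on parameters, so does the best subspace, and one can try to learn this dependence from examples. Fanaskov et al.\ \cite{source} call this problem subspace regression. Their central proposal is subspace embedding, in which the model predicts a larger subspace that only has to contain the target.

The main theoretical claim of \cite{source} consists of two theorems. Theorem~2 states that embedding can reduce the derivative of a curve of subspaces. It is proved by approximating the curve with pieces of geodesics, enlarging each geodesic with the help of a singular value decomposition, and estimating the error by Taylor expansion. Theorem~3 measures the complexity of a parametric eigenproblem. Its proof assumes that lattice counts may be replaced by volumes, and then uses Euler--Maclaurin recurrences, asymptotics of divisor functions, and two separate families of eigenspaces. We know of no other proofs of these theorems.

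The counting problem has classical relatives. Subsets of $k$ points cut from the lattice $\mathbb{N}^D$ by a hyperplane are known as corner cuts \cite{onn}, and the order of their number lies between $k^{D-1}\log k$ and $(k\log k)^{D-1}$ \cite{wagner}. The eigenspaces considered here correspond to cuts by ellipsoids. For a fixed box, the position of an eigenfunction is compared with the product of its indices in work on Pleijel's constant \cite{helffer}, \cite{bobkov}.

The contributions of this note are:
\begin{enumerate}
	\item A proof of Theorem~2 of \cite{source} in a few lines, with no geometry of the Grassmann manifold. A second short proof yields a continuously differentiable curve, where the original gives a piecewise continuous one.
	\item An elementary and rigorous proof of Theorem~3 of \cite{source}, in which one construction gives both lower bounds on the number of eigenspaces.
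	\item A correction to part 3 of that theorem. The printed formula is too large by a factor $c_D>1$, with $c_2=\pi/2$. The order of growth is unchanged.
\end{enumerate}
Theorems are numbered as in \cite{source}, and no result of that paper is assumed.

\section{Subspace regression}
In this section we fix the notation and describe the model eigenproblem.

\subsection{Subspaces and losses}
A matrix $A$ of full column rank represents its column space $\mathcal{S}(A)$, a point of the Grassmann manifold. We write $Q_A$ for a matrix whose columns are an orthonormal basis of $\mathcal{S}(A)$, and $P_A=Q_AQ_A^\top$ for the orthogonal projector. For a prediction $A\in\mathbb{R}^{n\times r}$ and a target $B\in\mathbb{R}^{n\times k}$ with $k\leq r$, the losses of \cite{source} are
\begin{equation}
	L_1(A,B)=k-\left\|Q_B^\top Q_A\right\|_F^2,\qquad L_2(A,B;z)=\min_u\left\|Au-Q_Bz\right\|_2^2,
\end{equation}
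where $z\in\mathbb{R}^k$ is a random vector with $\mathbb{E}\left[zz^\top\right]=I_k$.

\subsection{Parametric eigenproblem}
\label{section:eigenproblem}
Let $D\geq2$ and $a\in(0,\infty)^D$. The operator $-\sum_j a_j\partial^2/\partial x_j^2$ on $[0,1]^D$ with Dirichlet boundary conditions has eigenvectors and eigenvalues
\begin{equation}
	\label{eq:eigenpairs}
	\phi_i(x)=\prod_{j=1}^D\sin(\pi i_jx_j),\qquad \lambda_i=\pi^2\|i\|_a^2,\qquad\text{where }\|y\|_a^2=\sum_{j=1}^Da_jy_j^2.
\end{equation}
Here $i\in\mathbb{N}^D$ and $\mathbb{N}=\{1,2,\dots\}$. List the $\phi_i$ so that their eigenvalues do not decrease. Let $F_k(a)$ be the $k$-th vector of the list and $G_k(a)$ the span of the first $k$ vectors. Let $\#_F(k,D)$ and $\#_G(k,D)$ be the numbers of possible values of $F_k$ and $G_k$ as $a$ varies.

No rule for equal eigenvalues is prescribed in \cite{source}. We allow them to be listed in any order, and count every value that can arise.\footnote{The same values are attained by single-valued, piecewise constant maps. Cut each of the cones in Appendix~\ref{appendix:parts12} into finitely many slabs according to the size of $a_1$, and use one of the allowed orders on each slab.}

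\section{Theoretical results}
We first record an identity for the loss, and then state the two main theorems.

\subsection{Loss functions}
\begin{theorem}
	\label{th:loss}
	The first loss satisfies
	\begin{equation}
		\label{eq:loss}
		L_1(A,B)=\frac12\left\|P_A-P_B\right\|_F^2-\frac{r-k}{2}=\left\|(I-P_A)Q_B\right\|_F^2.
	\end{equation}
	In particular, it depends only on the two subspaces, is nonnegative, and vanishes exactly when $\mathcal{S}(B)\subset\mathcal{S}(A)$. The loss $L_2$ depends on $A$ only through $\mathcal{S}(A)$, and its mean is $L_1$.
\end{theorem}
\begin{proof}Appendix~\ref{appendix:theorem_1}.
\end{proof}
This is a standard calculation with projectors, included to keep the note self-contained.

\subsection{Subspace embedding}
By~(\ref{eq:loss}), the approximation error in Theorem~2 of \cite{source} is the loss $L_1$. The statement below, up to the word ``Moreover'', is that theorem.
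\begin{theorem}
	\label{th:embedding}
	Let $k<r\leq n$, and let $V:[0,T]\rightarrow\mathbb{R}^{n\times k}$ be continuously differentiable with $V^\top V=I_k$. For every $\varepsilon>0$ there is a piecewise continuous $W:[0,T]\rightarrow\mathbb{R}^{n\times r}$ with $W^\top W=I_r$ such that, for all $t$,
	\begin{equation}
		L_1(W(t),V(t))\leq\varepsilon,\qquad \|\dot W(t)\|_F^2\leq\|\dot V(t)\|_F^2,
	\end{equation}
	and the second inequality is strict whenever $\dot V(t)\neq0$. Moreover, $W$ can be chosen to have either one of the following properties.
	\begin{enumerate}
		\item $W$ is piecewise constant, with one-sided derivatives taken at its finitely many break points.
		\item $W$ is continuously differentiable on the whole of $[0,T]$.
	\end{enumerate}
\end{theorem}
\begin{proof}Appendix~\ref{appendix:theorem_2}.
\end{proof}
The curve in \cite{source} is also built separately on each subinterval and differentiated within the pieces. Part 1 therefore proves the original statement in its original sense. Part 2 shows that the conclusion does not rely on jumps.

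Both constructions also work for $r=k$, so the strict inequality does not by itself show a benefit of the extra dimensions. A remark in Appendix~\ref{appendix:theorem_2} describes what they give when the loss must be exactly zero.

\subsection{Complexity of parametric eigenproblem}
The asymptotic number of eigenvectors involves the constant
\begin{equation}
	c_D=\operatorname{vol}\left\{x\in(0,\infty)^D:\ x_1^2+\dots+x_D^2<D\right\}=\frac{(\pi D)^{D/2}}{2^D\,\Gamma(D/2+1)}.
\end{equation}
For $D\geq2$ this region contains the open unit cube and an open set outside it, so $c_D>1$.
\begin{theorem}
	\label{th:complexity}
	In the setting of Section~\ref{section:eigenproblem} the following statements hold.
	\begin{enumerate}
		\item $F_k$ and $G_k$ are piecewise constant and take finitely many values.
		\item For $l>1$, the span $W_l$ of all values of $G_l$ has dimension $\#_F(l,D)+1$.
		\item $\#_F(k,D)\sim\dfrac{k(\log k)^{D-1}}{c_D\,(D-1)!}$ as $k\rightarrow\infty$ with $D$ fixed.
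		\item $\#_F(k,D)\leq kD^{\log_2k}$ for all $k$ and $D$.
		\item $\#_G(k,D)\geq k^{D-1}/(D-1)!$ for all $k$ and $D$.
		\item $\#_G(k,D)\geq D^{k-1}/(k-1)!$ for all $k$ and $D$.
	\end{enumerate}
\end{theorem}
\begin{proof}Appendix~\ref{appendix:theorem_3}; an example with equal eigenvalues is in Appendix~\ref{appendix:ties}.
\end{proof}
In \cite{source}, parts 4--6 are claimed only for the leading asymptotic terms. Two other differences need comment.

\textbf{The constant in part 3 has to be corrected.} The formula in \cite{source} has $1$ in place of $c_D$, and in that form it is false. The factor is lost when the earliest position of $\phi_i$ is taken to be $i_1\cdots i_D$. When all indices are large, that position is asymptotic to $c_D\,i_1\cdots i_D$. No other treatment of equal eigenvalues restores the printed formula, because restricting the allowed orders can only decrease $\#_F$. The number $1/c_D$ is Pleijel's constant of a generic box \cite[Proposition 5.1]{helffer}, \cite[Proposition 1.2]{bobkov}.

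\textbf{Part 2 depends on the conventions.} For $D=1$ we have $\#_F=1$ and $\dim W_l=l$, which is why we assume $D\geq2$. Part 2 also fails, for $D=2$ and $l=9$, if equal eigenvalues are excluded or are ordered by a fixed rule (Appendix~\ref{appendix:ties}). The proofs of parts 1, 4, 5, 6 and of the upper bound in part 3 apply under these other conventions as well.

\section{Conclusion}
The two theorems behind subspace embedding have elementary proofs. The reduction of the derivative follows from uniform continuity, or from one differential equation if jumps are not allowed. The complexity estimates follow from comparing lattice points with a box and an ellipsoid, and from choosing the coefficients one at a time. The corrected constant leaves the interpretation given in \cite{source} intact: all values of $G_k$ lie in one fixed subspace, whose dimension is of order $k(\log k)^{D-1}$.

\appendix
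\section{Proof of Theorem 1}
\label{appendix:theorem_1}
We have $\operatorname{tr}P_A=r$ and $\operatorname{tr}P_B=k$. Expanding the squared norms shows that all three expressions in~(\ref{eq:loss}) equal $k-\operatorname{tr}(P_AP_B)$. The least squares residual is $L_2(A,B;z)=\|(I-P_A)Q_Bz\|_2^2$, and its mean is $\|(I-P_A)Q_B\|_F^2$. \qed

\section{Proof of Theorem 2}
\label{appendix:theorem_2}
The two parts are independent, and either one proves Theorem~2 of \cite{source}. We write $P=WW^\top$.

\subsection{Part 1.}
By uniform continuity there are $0=t_0<\dots<t_N=T$ such that $\|V(t)-V(t_i)\|_F^2\leq\varepsilon$ on $[t_i,t_{i+1}]$. Append $r-k$ columns to $V(t_i)$ so that all $r$ columns are orthonormal. Let $W(t)$ be this matrix on $[t_i,t_{i+1})$, with the last interval closed. On that interval $(I-P)V(t_i)=0$, so~(\ref{eq:loss}) gives
\begin{equation}
	L_1(W(t),V(t))=\left\|(I-P)\left(V(t)-V(t_i)\right)\right\|_F^2\leq\varepsilon.
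\end{equation}
Since $\dot W=0$, the inequality for derivatives holds, and it is strict whenever $\dot V\neq0$. \qed

\subsection{Part 2.}
We let $W$ follow $V$ at a slightly reduced speed. Obtain $W(0)$ from $V(0)$ as above, fix $0<\theta\leq1$, and solve
\begin{equation}
	\label{eq:flow}
	\dot W=\theta\,(I-WW^\top)\,\dot V\,V^\top W.
\end{equation}
For $\theta=1$ and $r=k$ this is the classical parallel transport of a basis \cite{kato}. Similar equations are used in dynamical low-rank approximation \cite{koch}.

The right-hand side is continuous in $t$ and polynomial in $W$, so a continuously differentiable local solution exists. The matrix $M=I-W^\top W$ vanishes at $t=0$ and solves the linear equation $\dot M=-MB-B^\top M$, where $B=\theta W^\top\dot VV^\top W$. Hence $W^\top W=I_r$. The solution is therefore bounded and exists on all of $[0,T]$. The factors $I-P$ and $V^\top W$ have operator norm at most $1$, so
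\begin{equation}
	\label{eq:speed}
	\|\dot W\|_F\leq\theta\|(I-P)\dot V\|_F\leq\theta\|\dot V\|_F.
\end{equation}

Put $R=(I-P)V$, so that the loss is $L=\|R\|_F^2=k-\|W^\top V\|_F^2$. We have $\dot W^\top V=\theta W^\top V\dot V^\top R$ and $V^\top PV=I-R^\top R$. Also $\langle V,\dot V\rangle=0$ in the Frobenius inner product, so $\langle PV,\dot V\rangle=-\langle R,\dot V\rangle$. These identities give
\begin{equation}
	\dot L=-2\left\langle W^\top V,\ W^\top\dot V+\dot W^\top V\right\rangle=2\left\langle\dot V,\ (1-\theta)R+\theta RR^\top R\right\rangle.
\end{equation}
The operator norm of $R$ is at most $1$, so $\|RR^\top R\|_F\leq L$ and
\begin{equation}
	\dot L\leq\|\dot V\|_F\left(2(1-\theta)\sqrt L+2L\right)\leq\|\dot V\|_F\left((1-\theta)^2+3L\right).
\end{equation}
Since $L(0)=0$, Gronwall's inequality yields
\begin{equation}
	\label{eq:gronwall}
	L(t)\leq\frac{(1-\theta)^2}{3}\exp\left(3\int_0^T\|\dot V(s)\|_F\,ds\right).
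\end{equation}
For $\theta<1$ close enough to $1$, the theorem follows from~(\ref{eq:speed}) and~(\ref{eq:gronwall}). \qed

\medskip
\textbf{Remark on exact inclusion.} This remark is not needed for the theorem. Let $\sigma_1(t)\geq\dots\geq\sigma_k(t)$ be the singular values of $X=(I-VV^\top)\dot V$. Take $\theta=1$ and restart~(\ref{eq:flow}) at each node $t_i$ of a partition. Choose $W(t_i)$ so that its span contains $\mathcal{S}(V(t_i))$ and the leading $\min(r-k,\operatorname{rank}X(t_i))$ left singular vectors of $X(t_i)$.

Then $L=0$ by~(\ref{eq:gronwall}), so~(\ref{eq:speed}) gives $\|\dot W\|_F^2\leq\|(I-P)X\|_F^2$. At $t_i$ this bound equals $\sum_{j>r-k}\sigma_j^2$. The functions $X$ and $\sigma_j$ are uniformly continuous, and $\|\dot P\|_F\leq2\max\|\dot V\|_F$ on every piece. A fine partition therefore gives $\mathcal{S}(V(t))\subset\mathcal{S}(W(t))$ and $\|\dot W(t)\|_F^2\leq\sum_{j>r-k}\sigma_j(t)^2+\varepsilon$ for all $t$. Thus each extra dimension removes one singular value of the velocity.

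\section{Proof of Theorem 3}
\label{appendix:theorem_3}
The picture of lattice points in ellipsoids, the extremal choice $a_j=i_j^{-2}$, and the ideas of counting prime factors and tuples with a fixed sum come from \cite{source}. The use of the inequality of arithmetic and geometric means follows \cite{bobkov}. Comparison of lattice points with unit cubes is classical, and inclusion~(\ref{eq:box}) below is a special case of Courant's nodal bound \cite{courant}.

Write $\mathbf{1}=(1,\dots,1)$ and $\Pi(i)=i_1\cdots i_D$. Define
\begin{equation}
	H_D(x)=\left\{i\in\mathbb{N}^D:\Pi(i)\leq x\right\},\qquad h_D(x)=|H_D(x)|,\qquad N_a(i)=\left|\left\{m\in\mathbb{N}^D:\|m\|_a<\|i\|_a\right\}\right|.
\end{equation}
Let $U_k$ be the set of indices that can occur among the first $k$. Thus $i\in U_k$ if and only if $N_a(i)<k$ for some $a$. Every other lattice point in the box $[1,i_1]\times\dots\times[1,i_D]$ has a smaller norm than $i$. Hence $N_a(i)\geq\Pi(i)-1$, and
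\begin{equation}
	\label{eq:box}
	U_k\subset H_D(k).
\end{equation}

\subsection{Parts 1. and 2.}
\label{appendix:parts12}
By~(\ref{eq:box}), the first $k$ indices are found by sorting the finite set $H_D(k)$. The possible results depend only on the signs of the linear forms $a\mapsto\|i\|_a^2-\|m\|_a^2$ for distinct $i,m\in H_D(k)$. These signs divide $(0,\infty)^D$ into finitely many convex cones, and on each open cone the result is unique. This proves part 1. It also shows that the $k$-th smallest norm $\rho_k(a)$ is continuous in $a$.

We have $\dim W_l=|U_l|$, and the index $\mathbf{1}$ is always strictly first. For part 2 it remains to show that every other $i\in U_l$ can occur on position $l$. There is an $a$ with $\|i\|_a\leq\rho_l(a)$. Pick $j$ with $i_j>1$ and let $a_j$ increase to infinity. Every fixed $m$ with $m_j=1$ eventually has a smaller norm than $i$. Since $D\geq2$, there are infinitely many such $m$, so eventually $\|i\|_a>\rho_l(a)$. By the intermediate value theorem, $\|i\|_a=\rho_l(a)$ for some $a$. For this $a$ the index $i$ can be listed on position $l$. \qed

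\subsection{Part 3.}
We first estimate the earliest position of an index $i$. The region $E=\{x\in(0,\infty)^D:\|x\|_a<\|i\|_a\}$ has volume
\begin{equation}
	\operatorname{vol}E=\frac{c_D}{\sqrt{a_1\cdots a_D}}\left(\frac1D\sum_{j=1}^Da_ji_j^2\right)^{D/2}\geq c_D\,\Pi(i)
\end{equation}
by the inequality of arithmetic and geometric means, with equality for $a_j=i_j^{-2}$.

Let $\lceil x\rceil$ denote $x$ with each coordinate rounded up. The set $C=\{x\in(0,\infty)^D:\lceil x\rceil\in E\}$ consists of $N_a(i)$ disjoint unit cubes. If all $i_j\geq s\geq1$, then
\begin{equation}
	\|x\|_a\leq\|\lceil x\rceil\|_a\leq\|x\|_a+\|\mathbf{1}\|_a\leq\|x\|_a+\|i\|_a/s.
\end{equation}
So $C\subset E$, and $(1-1/s)E\subset C$ when $s>1$. Taking volumes and minimising over $a$, we obtain
\begin{equation}
	\label{eq:position}
	(1-1/s)^D\,c_D\,\Pi(i)\leq\min_aN_a(i)\leq c_D\,\Pi(i)\qquad\text{if all }i_j\geq s.
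\end{equation}
The upper bound holds for every $i$, since $s=1$ is allowed.

Now fix an integer $s\geq2$. By~(\ref{eq:box}), at most $Ds\,h_{D-1}(k)$ elements of $U_k$ have a coordinate smaller than $s$. Hence~(\ref{eq:position}) gives
\begin{equation}
	\label{eq:sandwich}
	h_D\left(\frac{k-1}{c_D}\right)\leq|U_k|\leq h_D\left(\frac{k}{(1-1/s)^Dc_D}\right)+Ds\,h_{D-1}(k).
\end{equation}
We apply the classical divisor estimate \cite{titchmarsh}: for fixed $D\geq1$ and $x\rightarrow\infty$,
\begin{equation}
	\label{eq:divisor}
	h_D(x)\sim\frac{x(\log x)^{D-1}}{(D-1)!}.
\end{equation}
Divide~(\ref{eq:sandwich}) by $k(\log k)^{D-1}/(D-1)!$ and let $k\rightarrow\infty$. The left side tends to $1/c_D$ and the right side to $(1-1/s)^{-D}/c_D$. Since $s$ is arbitrary and $\#_F(k,D)=|U_k|-1$ by part 2, the claim follows.

For completeness we prove~(\ref{eq:divisor}). The substitution $y_j=e^{u_j}$ shows that the region $\{y\in[1,\infty)^D:\Pi(y)\leq x\}$ has volume
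\begin{equation}
	v=\int_0^{\log x}\frac{e^uu^{D-1}}{(D-1)!}\,du\sim\frac{x(\log x)^{D-1}}{(D-1)!}.
\end{equation}
This region is covered by the cubes $m+[0,1)^D$ with $m\in H_D(x)$. It contains the cube $m-[0,1)^D$ whenever $m\in H_D(x)$ has no coordinate equal to $1$. So $v\leq h_D(x)\leq v+Dh_{D-1}(x)$, and~(\ref{eq:divisor}) follows by induction from $h_1(x)=\lfloor x\rfloor$. \qed

\subsection{Part 4.}
A positive integer $p\leq k$ has at most $\log_2k$ prime factors, counted with multiplicity. Every $i$ with $\Pi(i)=p$ arises by assigning each factor to one of $D$ coordinates. By~(\ref{eq:box}), $\#_F(k,D)\leq h_D(k)\leq kD^{\log_2k}$. \qed

\subsection{Parts 5. and 6.}
Both parts follow from the single bound
\begin{equation}
	\label{eq:binomial}
	\#_G(k,D)\geq\binom{k+D-2}{D-1}=\frac{k(k+1)\cdots(k+D-2)}{(D-1)!}=\frac{D(D+1)\cdots(D+k-2)}{(k-1)!}.
\end{equation}
Split $\mathbb{N}^D\setminus\{\mathbf{1}\}$ into classes $K_1,\dots,K_D$, where $m\in K_j$ if $m_j$ is the last coordinate of $m$ greater than $1$. Consider the initial segment of the spectrum
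\begin{equation}
	\Lambda(a)=\left\{m\in\mathbb{N}^D:\|m\|_a^2<\|\mathbf{1}\|_a^2+1\right\}.
\end{equation}
Given nonnegative integers $k_1,\dots,k_D$ with sum $k-1$, we will find $a$ such that $|\Lambda(a)\cap K_j|=k_j$ for every $j$. Then $\Lambda(a)$, which also contains $\mathbf{1}$, has $k$ elements and is the index set of $G_k(a)$. Different tuples give different sets. The number of tuples is the binomial coefficient in~(\ref{eq:binomial}), so the bound will follow.

We choose $a_1,\dots,a_D>0$ in turn, keeping $1,a_1,\dots,a_j$ linearly independent over $\mathbb{Q}$. Suppose $a_1,\dots,a_{j-1}$ have been chosen. An index $m\in K_j$ belongs to $\Lambda(a)$ exactly when
\begin{equation}
	a_j<\tau(m):=\frac{1-\sum_{p<j}a_p(m_p^2-1)}{m_j^2-1}.
\end{equation}
This condition does not involve the later coefficients.

The thresholds $\tau(m)$, $m\in K_j$, are distinct. Indeed, by linear independence $\tau(m)$ determines first $m_j$ and then each $m_p$. Infinitely many thresholds are positive (take $m_p=1$ for $p<j$), and only finitely many exceed any given $\delta>0$. So the positive ones form a sequence $\tau_1>\tau_2>\cdots$. Put $\tau_0=\infty$ and choose $a_j\in(\tau_{k_j+1},\tau_{k_j})$ outside the countable rational span of $1,a_1,\dots,a_{j-1}$. Exactly $k_j$ thresholds exceed $a_j$, as required. For the resulting $a$ all eigenvalues are simple, again by linear independence. \qed

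\section{Example with equal eigenvalues}
\label{appendix:ties}
This example explains the convention of Section~\ref{section:eigenproblem} and is not used in the proofs. Let $D=2$ and, after scaling, $a=(1,t)$. At $t=3$ the indices $(1,3)$, $(4,2)$ and $(5,1)$ all have squared norm $28$.

The other indices whose norm is at most that of $(1,3)$ are $(p,1)$ with $p^2\leq1+8t$ and $(p,2)$ with $p^2\leq1+5t$. For $t<3$ there are at most seven of them. For $t>3$ at least nine satisfy the strict inequalities.

Similarly, the norm of $(p,q)$ is at most that of $(5,1)$ exactly when $p^2+t(q^2-1)\leq25$. For $t>3$ this inequality has at most seven solutions besides $(5,1)$. For $t<3$ at least nine indices satisfy it strictly.

Thus $\phi_{(1,3)}$ and $\phi_{(5,1)}$ both lie in $W_9$, but each can be ninth only when $t=3$. Suppose this value of $t$ is excluded, or the tie is resolved by a rule that depends only on the indices. Then at least one of the two vectors is never ninth, and $\dim W_9\geq\#_F(9,2)+2$.

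\end{document}
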